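# A 16/5-Approximation Algorithm for the Multi-Depot Capacitated Arc Routing Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Multi-depot Capacitated Arc Routing Problem (MCARP) on undirected graphs, where every route returns to the depot it left, no demand may be split, and every depot has an unlimited fleet. We give a deterministic polynomial-time 16/5-approximation algorithm. The demands, the capacity $Q$, and the number of depots are arbitrary. The previous ratio for this problem was about $5-3/Q$. The result also covers demands on vertices, for which the best published ratios were 3.792 for unsplittable demands and 10/3 for unit demands.

**Key words:** approximation algorithm; multi-depot; arc routing problem; vehicle routing problem; matroid intersection

## 1 Introduction

In the Capacitated Arc Routing Problem (CARP), the edges of an undirected graph have costs and demands. Vehicles of capacity $Q$ leave a depot, serve some edges, and return, and all demands must be served at minimum total cost. Placing the demands on the vertices gives the Capacitated Vehicle Routing Problem (CVRP), a special case of the CARP [1]. The multi-depot versions, MCARP and MCVRP, let each vehicle choose its depot. All four problems generalize the metric traveling salesman problem and are therefore NP-hard.

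For the CVRP, tour partitioning gives the ratio 5/2 for unit demands [2] and 7/2 for general demands [3]. These bounds were lowered by Blauth et al. [4] and, for general demands, by Friggstad et al. [5]. Zhao and Xiao [6] then used matroid parity to reach 2 and $2+\ln 2+\epsilon$, respectively. For the CARP, the classical ratio is 7/2 [7]. Wang [8] recently obtained 5/2 for both problems with general demands.

The known ratios are larger when there are several depots and each vehicle must return to its own. For the MCVRP, Li and Simchi-Levi [9] obtained 4 for unit demands and 5 for general demands, and Harks et al. [10] obtained 4 for general demands. Zhao and Xiao [11] went slightly below 4, and Friggstad and Mömke [12] reached 3.9365 for unit demands. The best published ratios we know of are 10/3 for unit demands and 3.792 for general demands [6].

For the MCARP, Yu, Liao, and Yang [13] proved the ratio $2+(2-2/Q)\alpha_0$, and $1+(2-1/Q)\alpha_0$ for equal demands. Here $\alpha_0$ is the ratio for the rural postman problem, now marginally below 3/2 [14]. With $\alpha_0=3/2$, their bounds are $5-3/Q$ and $4-3/(2Q)$.

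We give a 16/5-approximation algorithm for the undirected MCARP with unsplittable demands and unlimited fleets. It improves both bounds of Ref. [13] for every $Q\ge2$, as well as the two MCVRP ratios just quoted from Ref. [6].

Three ingredients come from earlier work.

- The choice of a forest through two graphic matroids, with a reward for a distant marker in each component, is adapted from Zhao and Xiao [6].
- We cut trees from the leaves as in Ref. [10]. Like Friggstad and Mömke [12], we sometimes fill a vehicle from a second subtree whose edges stay in the tree.
- Along one path of each tree, we use a random offset and a capacity reserve, as in the $\delta$-tank lemma of Ref. [5].

Two further ideas lead to the new ratio. First, the reward of a marker depends on its demand. The two markers that an optimal route provides then pay a quadratic surcharge on all of its demands, which covers the loss caused by unsplittability. Second, a small remainder of a subtree is sealed into one indivisible parcel, so that its edges are never copied again.

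Section 2 gives the notation. Section 3 constructs the forest, and Section 4 partitions its trees. Section 5 combines the two parts.

## 2 Preliminary

**Definition 1** An instance of the MCARP consists of an undirected multigraph $G=(V,E)$, costs $c(e)\ge0$, integer demands $d(e)\ge0$, a capacity $Q$, and a depot set $D\subseteq V$. An edge of positive demand is *required*. A *route* is a closed walk from a depot that serves some of the required edges it traverses, with total demand at most $Q$. Any number of routes may use a depot. The goal is to serve each required edge by exactly one route at minimum total cost.

Let $Z^*$ be the optimal value. We assume that the instance is feasible and has a required edge. Treating components separately, we also assume that $G$ is connected. We divide the demands by $Q$, so the capacity is 1.

Let $r(v)$ be the distance from $v$ to its nearest depot. For an edge or a graph $H$, let $r(H)$ be the minimum of $r$ over its vertices. Put $h(e)=r(e)+c(e)$. For $0\le d\le1$, define

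$$g(d)=1.2d+2.25d^2,\qquad m(d)=\tfrac98\max\{0,d-\tfrac19\}.$$

All decimal constants in the proofs are exact.

**Lemma 1** For $0\le d\le1$:

(a) $m(d)\le d$, $\ \frac89m(d)\le2.25d^2$, and $m(d)\le2.25d^2+d/15$;

(b) $\frac98d+m(d)\le g(d)$;

(c) $g(d)\le2d\,(0.6+g(d)-m(d))$.

**Proof** Part (a) is trivial for $d\le1/9$. For larger $d$, its three inequalities read $d\le1$, $(\frac32d-\frac13)^2\ge0$, and $\frac94d^2-\frac{127}{120}d+\frac18\ge0$. The last quadratic has a negative discriminant. Part (b) follows because $\frac98+\frac1{15}<1.2$. In (c), the right side minus the left side equals $2d\,(g(d)-m(d)-\frac98d)$, which is nonnegative by (b). ■

## 3 Two-Ended Forests

A required edge is *large* if its demand exceeds 1/2. At each end of each large edge we create a *stub*, which is a new loop of cost 0 and demand 0. The set $N$ of *tasks* consists of the stubs and the required edges that are not large. The *link* between two tasks is a shortest path from the ends of one to the ends of the other.

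**Definition 2** A *two-ended forest* $F$ is a forest on the node set $N$ whose edges are links. Each component has one task designated as its *root* and one, possibly the same, as its *tip*. At least one stub of each large edge must be a tip.

The length of $F$ is

$$L(F)=\sum_{e\in N}c(e)+\sum_{\text{links }P\text{ of }F}c(P)+\sum_{\text{roots }e}r(e).$$

The *reward* of a task is $w(e)=\big(0.6+g(d(e))-m(d(e))\big)h(e)\ge0$. We minimize

$$\Psi(F)=1.6L(F)+\sum_{e\in N}g(d(e))h(e)-\sum_{\text{tips }e}w(e)+\sum_{\text{large }e}\big(c(e)+m(d(e))r(e)\big).$$

**Lemma 2** A two-ended forest minimizing $\Psi$ can be found in polynomial time.

**Proof** A minimum-weight common base of two matroids, for arbitrary rational weights, can be found in polynomial time from independence oracles [15, Chapter 41].

Fix the number $k$ of components, where $1\le k\le|N|$ and $k$ is at least the number of large edges. The ground set consists of all links, one root element per task, and one tip element per task. Regard the root and tip elements of $e$ as edges from $e$ to a new node $\infty$.

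The first matroid is the direct sum of the graphic matroid on the links and root elements and a transversal matroid on the tip elements. The latter has $k$ slots. Each large edge has one slot that accepts only its two stubs, and the other slots accept every task. The second matroid is the direct sum of the graphic matroid on the links and tip elements and the uniform matroid of rank $k$ on the root elements.

A forest of links and a set of edges to $\infty$ form a spanning tree exactly when each component receives one such edge. Hence the common bases are precisely the two-ended forests with $k$ components. Give a link $P$ the weight $1.6c(P)$, a root element $1.6r(e)$, and a tip element $-w(e)$. The weight of a common base then differs from $\Psi$ by a constant. We try every $k$. ■

**Lemma 3** Some two-ended forest $F$ satisfies $\Psi(F)\le1.6Z^*$.

**Proof** Take a route $W$ of an optimal solution and list its served edges in order of service. At most one is large. Replace it by its two stubs, in the order of traversal.

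Cut the list into an initial and a final part, and link consecutive tasks within each part. Root the initial part at its first task and the final part at its last task. The tasks, links, and root distances are bounded by disjoint portions of $W$, so they contribute at most $c(W)$ to $L(F)$. A list with one task forms a single component and obeys the same bound.

It remains to choose the cut and the tips. By Lemma 1(c), summing over the tasks in the list,

$$\sum_f g(d(f))h(f)\le\sum_f2d(f)w(f).\tag{1}$$

Suppose that $W$ serves no large edge. Choose as tips the two tasks of greatest reward and cut between them. If there is only one task, choose it. The coefficients $2d(f)$ are at most 1 and sum to at most 2, so the chosen rewards total at least the right side of (1). Thus $W$ contributes at most $1.6c(W)$ to $\Psi$.

Suppose that $W$ serves a large edge $e$. Cut between its stubs, so the contribution to $L(F)$ is at most $c(W)-c(e)$. Choose as tips a task $e'$ of greatest reward in the list and the stub in the other part. Each stub has reward at least $0.6r(e)$. Since $\sum_f2d(f)+(2d(e)-1)\le1$,

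$$w(e')\ge\sum_f2d(f)w(f)+0.6(2d(e)-1)r(e).$$

The two rewards therefore exceed the right side of (1) by at least $1.2d(e)r(e)\ge m(d(e))r(e)$. Thus $W$ contributes at most $1.6(c(W)-c(e))+c(e)\le1.6c(W)$. Summing over the routes proves the lemma. ■

## 4 Tree Partition

Fix a component of a two-ended forest, with tip $e^*$. We expand it into a tree $T$. Each task becomes an edge with two nodes of its own. Each link becomes an edge of the same cost between the corresponding nodes. Finally, an edge of cost $r(e)$ joins the appropriate end of the root task $e$ to a node representing its nearest depot. Every node represents a vertex of $G$, and every edge represents a walk of the same cost.

The *spine* is the path of $T$ that starts at the depot node and whose last edge is $e^*$. Its last node is the *top*. The other edges are *side edges*. The spine costs at least $h(e^*)$, so

$$c(\text{side edges})\le c(T)-h(e^*).\tag{2}$$

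Assign each large edge to one of its stubs that is a tip. If a large edge is assigned to $e^*$, attach it at the top. It is not counted as an edge of $T$.

A *cluster* is a connected graph $H$ made of these edges and copies of them, together with a set of tasks or large edges in $H$ that it serves. Their total demand must be at most 1. The *price* of the cluster is $c(H)+r(H)$. Doubling $H$ and a shortest path from $H$ to a depot gives a route costing twice the price.

Each original edge will belong to at most one cluster. All other contributions to the prices, namely the copies and the terms $r(H)$, are called *overhead*.

### 4.1 Pieces

A *piece* $X$ at a node $x$ consists of a *frame* and a list of *parcels*. The frame is a connected subgraph of $T$ containing $x$. A parcel is a set of tasks that will be served together, with a possibly empty set of edges of its own. The frame and the edges of any one parcel must form a connected graph containing the tasks of that parcel. A parcel always takes its own edges with it.

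If the frame is $K$ and the parcels have demands $d_i$, put

$$d_X=\sum_i d_i,\qquad q_X=2.25\sum_i d_i^2,\qquad g_X=\sum_i g(d_i)=1.2d_X+q_X,$$

$$c_X=c(K),\qquad r_X=r(K),\qquad \Phi(X)=0.6c_X+g_Xr_X.$$

We always keep $d_X\le1$, and we call $\Phi(X)$ the *potential*. The piece is *light* if $g_X<1$, which implies $d_X<5/6$. The *empty piece* at $x$ has frame $\{x\}$, no parcels, and potential 0.

To *close* $X$ is to make it a cluster, with overhead at most $r_X$. If $X$ is not light, its potential pays for closing it.

Let $0\le u<d_X$. To *select from $X$ for room $u$*, scan the parcels in nonincreasing order of demand and accept each one that still fits. We write $A$ for the accepted set, $g(A)=\sum_{i\in A}g(d_i)$, and $z$ for the unused room. Clearly $g(A)\ge1.2(u-z)$.

**Lemma 4** The selection satisfies $q_X\ge2.25z\,d_X$. Moreover, if $d_X\ge1/2$ and $0\le f\le3/8$, then

$$(1-f)(g_X-1)+fg(A)\ge(1-f)(1.2d_X-1)+1.2fu.\tag{3}$$

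**Proof** Let $d'$ be the demand of the last rejected parcel, and let $s$ be the total demand of the parcels after it. The room at that rejection was $z+s$, so $d'>z+s$. The parcels up to and including this one each have demand at least $d'$, and their total is $d_X-s\ge d'>z$. Hence

$$\sum_i d_i^2\ge(z+s)(d_X-s)=z\,d_X+s(d_X-s-z)\ge z\,d_X.$$

Under the further assumptions, $(1-f)q_X\ge\frac58\cdot\frac98z\ge1.2fz$, which gives (3). ■

Let $X$ and $Y$ be pieces at the same node $x$ with $d_X+d_Y>1$. We use two more operations.

- To *top up $X$ from $Y$*, select $A$ from $Y$ for room $1-d_X$. Form a cluster from $X$, the parcels in $A$, and a copy of the frame of $Y$. The overhead is at most $c_Y+\min\{r_X,r_Y\}$. The piece $Y$ keeps its frame and its other parcels.
- To *seal* a piece $Y$, put all its tasks and edges into one parcel and take $\{x\}$ as the new frame. Since $r(x)\le r_Y+c_Y$, the new potential is at most $g(d_Y)(r_Y+c_Y)$.

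We will repeatedly use the following fact, valid for $r,r'\ge0$:

$$\alpha,\beta\ge0,\quad\alpha+\beta\ge\gamma\quad\Longrightarrow\quad\alpha r+\beta r'\ge\gamma\min\{r,r'\}.\tag{4}$$

### 4.2 Side edges

**Lemma 5** Two light pieces $X,Y$ at a node can be replaced in polynomial time by at most one cluster and one light piece at that node, so that the overhead plus the new potential is at most $\Phi(X)+\Phi(Y)$.

**Proof** Write $a=d_X$ and $b=d_Y$. If $a+b\le1$, unite the frames and the parcel lists. This does not increase the potential. If the union is not light, close it and leave the empty piece.

Now let $a+b>1$ and $\rho=\min\{r_X,r_Y\}$. The *gain* of an operation is the decrease in potential minus the overhead. We consider the following options, and those obtained by exchanging $X$ and $Y$.

| Option | Lower bound on the gain |
|---|---|
| Close $X$ | $\Phi(X)-r_X$ |
| Top up $X$ from $Y$ | $\Phi(X)+g(A)r_Y-c_Y-\rho$ |
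| Top up $X$ from $Y$ and seal the rest, allowed if its demand $t$ is below $1/6$ | $\Phi(X)+(g_Y-g(t))r_Y-(0.4+g(t))c_Y-\rho$ |

Each option leaves a light piece, because $g(1/6)=0.2625<1$. We choose one of largest gain. It suffices to find a convex combination of the gains that is nonnegative.

**Case 1:** $\max\{a,b\}\ge11/15$, say $a\ge11/15$.

Give weight 5/8 to closing $X$ and weight 3/8 to topping up $Y$ from $X$. The terms in $c_X$ cancel, and the average gain is at least $\alpha r_X+0.45b\,r_Y-\frac38\rho$, where $\alpha=\frac58(g_X-1)+\frac38g(A)$. By (3) and $b<5/6$,

$$\alpha\ge\tfrac58(1.2a-1)+0.45(1-b)\ge\tfrac38-0.45b>0.$$

The average is nonnegative by (4).

**Case 2:** $a,b<11/15$.

Put $\omega=a+b-1$ and $\tau=\max\{0,1-6\omega\}$. Consider topping up $X$ from $Y$, with room $u=1-a$, accepted set $A$, and unused room $z$. The remaining demand is $t=\omega+z$, and $4/15<u<b<11/15$.

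- If $t\ge1/6$, do not seal. Set $f_Y=0.3$ and $\Gamma_Y=g_Y/2+0.3g(A)$.
- If $t<1/6$, seal. Set $f_Y=0.4$ and $\Gamma_Y=g_Y/2+0.4(g_Y-g(t))$.

Give this option weight $f_Y$, and give closing $X$ weight $1/2-f_Y$. Define $f_X$, $\Gamma_X$, and the other two weights symmetrically.

In the average gain, the coefficient of $c_Y$ is either $0.3-0.3=0$ or $0.3-0.4(0.4+g(t))>0$. The same holds for $c_X$. Thus the average is at least

$$(\Gamma_X-\tfrac12+f_Y)r_X+(\Gamma_Y-\tfrac12+f_X)r_Y-(f_X+f_Y)\rho.\tag{5}$$

We claim that

$$\Gamma_Y\ge\tfrac12+(0.48+0.12\tau)(b-a).\tag{6}$$

This and its symmetric version give $\Gamma_X+\Gamma_Y\ge1$. Since $|b-a|<7/15$, they also give $\Gamma_X,\Gamma_Y\ge0.22$. As $f_X,f_Y\ge0.3$, expression (5) is then nonnegative by (4).

To prove (6), note that

$$0.6b+0.36u=0.48+0.12\omega+0.48(b-a)\ge0.5-0.02\tau+0.48(b-a).$$

It is therefore enough to show $\Delta\ge\tau\lambda$, where $\Delta=\Gamma_Y-0.6b-0.36u$ and

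$$\lambda=0.02+0.12(b-a)=0.12(b+u)-0.1=0.24b-0.12\omega-0.1.$$

First suppose that $t\ge1/6$. Then $z\ge\tau/6$, and Lemma 4 gives

$$\Delta\ge q_Y/2-0.36z\ge z(1.125b-0.36).$$

If $b\ge0.32$, then, using $b<11/15$,

$$\Delta\ge\tau(0.1875b-0.06)\ge\tau(0.24b-0.1)\ge\tau\lambda.$$

If $b<0.32$, then $z\le b$ and $b>4/15$ give $\Delta\ge-b(0.36-1.125b)\ge-0.016$. Also $\omega=b-u<0.06$, so

$$-\tau\lambda\ge(1-6\omega)(0.0232+0.12\omega)=0.0232-0.0192\omega-0.72\omega^2>0.016.$$

Again $\Delta\ge\tau\lambda$.

Now suppose that $t<1/6$. Then $\tau=1-6\omega>6z$ and $0.9t^2\le0.15(\omega+z)$. By $b-t=u-z$ and Lemma 4,

$$\Delta=0.12u-0.48z+0.9q_Y-0.9t^2\ge0.12u-0.15\omega+(2.025b-0.63)z.$$

Since $0.1-0.12b>0$,

$$\tau\lambda=0.12u\tau-\tau(0.1-0.12b)\le0.12u-0.72u\omega-6z(0.1-0.12b).$$

Subtracting and using $u,b>4/15$ gives

$$\Delta-\tau\lambda\ge(0.72u-0.15)\omega+(1.305b-0.03)z\ge0.$$

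This proves (6). ■

The next lemma moves a piece one edge toward the depot. Links are given demand 0.

**Lemma 6** Let $X$ be a light piece at the end of a side edge $e$ that is farther from the depot node in $T$. In polynomial time, $X$ and $e$ can be replaced by at most one cluster and one light piece at the other end. The overhead plus the new potential is at most

$$\Phi(X)+0.6c(e)+g(d(e))h(e).\tag{7}$$

**Proof** Write $d=d(e)$ and $a=d_X$. If $e$ is a link, add it to the frame. If $g(d)\ge1$, do the same and serve $e$ by a cluster consisting of one copy of $e$, with overhead $h(e)$. We may thus assume that $e$ is a task with $g(d)<1$, so $d<0.46$.

If $a+d\le1$, add $e$ to the frame and add the parcel $\{e\}$, which has no edges of its own. The potential grows by at most $0.6c(e)+g(d)r(e)$. If the result is not light, close it and leave the empty piece.

Otherwise $a>1/2$ and $d>1/6$. We take the better of two options, measuring the gain against (7).

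The first closes $X$ and leaves the piece with frame $e$ and parcel $\{e\}$. Its gain is at least

$$0.6c_X+(g_X-1)r_X+g(d)c(e).$$

The second selects $A$ from $X$ for room $1-d$. It serves $e$ and $A$ in one cluster, using copies of $e$ and of the frame. The rest of $X$ continues with $e$ added to its frame. Its gain is at least

$$g(A)r_X+g(d)r(e)+(g(d)-1)c(e)-c_X-\min\{r_X,r(e)\}.$$

Give these options weights $1-f$ and $f$, where $f=1/4$ if $d\le1/4$ and $f=3/8$ otherwise. In both cases $f\le\min\{3/8,g(d)\}$, so the coefficients of $c_X$ and $c(e)$ are nonnegative. By (3) and $a>1-d$, the average gain is at least

$$(0.2-1.2d+f)r_X+fg(d)r(e)-f\min\{r_X,r(e)\}.$$

The first coefficient is positive in both ranges of $d$. By (4), it remains to check that $0.2-1.2d+fg(d)\ge0$. For $f=1/4$, this expression is $0.2-0.9d+\frac9{16}d^2$, which decreases on $[0,1/4]$ and is positive at $1/4$. For $f=3/8$, it is $0.2-0.75d+\frac{27}{32}d^2$, whose discriminant is negative. ■

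Start with empty pieces, and apply Lemmas 5 and 6 from the leaves toward the spine. This leaves one light piece $X_x$ at each spine node $x$. By (2),

$$\text{overhead so far}+\sum_x\Phi(X_x)\le0.6\big(c(T)-h(e^*)\big)+\sum_{\text{side tasks }e}g(d(e))h(e).\tag{8}$$

### 4.3 Spine

Algorithm 1 walks from the top to the depot while building an *open cluster*. To *restart* is to finish this cluster and open an empty one at the current node. The algorithm maintains a number $\sigma\in[0,8/9)$ that never exceeds the unused capacity of the open cluster.

For a light piece $X$ with parcel demands $d_i$, define

$$\mu_X=\sum_i m(d_i),\qquad B(X)=\tfrac98d_X(c_X+r_X)+\mu_Xr_X.$$

---

**Algorithm 1** *SPINE*$(\sigma)$

**Step 1:** Open an empty cluster at the top.

(a) Suppose that a large edge $e$ is attached there. If $\sigma>1-d(e)$, make $e$ a cluster by itself. Otherwise the open cluster takes and serves $e$. Then treat the piece at the top by Step 3.

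(b) Suppose that no large edge is attached. Let $d=d(e^*)$, and let $X$ be the piece at the top.

- If $\sigma\le1-d$, the open cluster serves $e^*$.
- Otherwise a separate cluster serves $e^*$, using copies of $e^*$ and of the frame of $X$. It also takes all parcels of $X$ if they fit, and the selection for room $1-d$ if they do not.

In either case, what remains of $X$ joins the open cluster if this leaves unused capacity at least $\sigma$. Otherwise it is closed.

**Step 2:** Add the edge $e^*$ to the open cluster and continue toward the depot. Treat each piece by Step 3 and each task edge by Step 4. Add every other spine edge to the open cluster. At the depot, finish the open cluster and stop.

**Step 3 (a piece $X$):** If $r_X\le B(X)$, close $X$ and leave $\sigma$ unchanged. Otherwise do the following, and then replace $\sigma$ by $(\sigma-d_X)\bmod\frac89$.

- If $\sigma\ge d_X$, add $X$ to the open cluster.
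- If $\sigma<d_X$, take the longest prefix of the parcel list whose demand $p$ is at most $\sigma$. Add this prefix and a copy of the frame to the open cluster, and restart. The rest of $X$ joins the new open cluster if $\sigma-p\le1/9$. Otherwise it is closed.

**Step 4 (a task edge $e$):** Do the following, and then replace $\sigma$ by $(\sigma-d(e))\bmod\frac89$.

- If $\sigma\ge d(e)$, the open cluster takes and serves $e$.
- If $\sigma<d(e)$, restart and add the edge $e$ to the new open cluster. That cluster serves $e$ if $\sigma\le1/9$. Otherwise a cluster consisting of one copy of $e$ serves it.

---

All clusters are connected, and every task is served once. To check the capacities, note that the unused capacity is at least $\sigma$ before Step 3 or 4 is first applied. This is clearly preserved when no restart occurs.

After a restart in Step 3, the new value of $\sigma$ is $\sigma-d_X+8/9$, since $d_X<8/9$. If the rest of $X$ joins the new cluster, then $\sigma-p\le1/9$, and its unused capacity is $1-d_X+p\ge\sigma-d_X+8/9$. If not, its unused capacity is 1. Step 4 is the same with $p=0$.

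**Lemma 7** Every light piece satisfies $\min\{r_X,B(X)\}\le\Phi(X)$.

**Proof** Put $b=d_X$. If $b\le8/15$, then $\frac98b\le0.6$, and Lemma 1(b) gives $B(X)\le\Phi(X)$.

Otherwise let $y=8/(15b)<1$. Then

$$yB(X)+(1-y)r_X=0.6c_X+(1.6-y+y\mu_X)r_X.$$

Since $1.2b-1.6+y=1.2(b-\frac23)^2/b$, it suffices to prove

$$y\mu_X\le q_X+1.2(b-\tfrac23)^2/b.\tag{9}$$

Lemma 1(a) gives $\frac89\mu_X\le q_X$ and $\mu_X\le q_X+b/15$. If $b\ge0.6$, then $y\le8/9$, and the first inequality proves (9).

If $b<0.6$, write $y=\frac89(1-\theta)+\theta$, where $\theta=8(0.6-b)/b\in(0,1)$. Combining the two inequalities gives $y\mu_X\le q_X+\frac8{15}(0.6-b)$. Finally,

$$\tfrac8{15}(0.6-b)\le2\big((0.6-b)+\tfrac1{15}\big)^2\le1.2(\tfrac23-b)^2/b.$$

This proves (9). ■

**Lemma 8** In polynomial time, the tasks of $T$ can be served by clusters of total price at most

$$1.6c(T)+\sum_{\text{tasks }e\text{ of }T}g(d(e))h(e)-w(e^*).$$

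If a large edge $e$ is attached, the clusters also serve it, and the bound increases by $c(e)+m(d(e))r(e)$.

**Proof** Process the side edges as in Section 4.2. Run Algorithm 1 with $\sigma$ uniform on $[0,8/9)$. Every update subtracts, modulo $8/9$, an amount independent of $\sigma$. Hence $\sigma$ remains uniform. We bound the expected overhead of each step.

In Step 4, a restart has probability $\frac98d(e)$, and a separate cluster for $e$ has probability $m(d(e))$. Each causes overhead at most $h(e)$. By Lemma 1(b), the expectation is at most $g(d(e))h(e)$.

In Step 3, suppose that $r_X>B(X)$. A restart has probability $\frac98d_X$ and overhead at most $c_X+r_X$. The probability that parcel $i$ is the first one outside the prefix and that $\sigma-p>1/9$ is $m(d_i)$. This event adds at most $r_X$. The expectation is thus at most $B(X)$. If instead $r_X\le B(X)$, the overhead is at most $r_X$. In both cases Lemma 7 bounds it by $\Phi(X)$.

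In Step 1(a), the large edge causes expected overhead $m(d(e))r(e)$.

In Step 1(b), the separate cluster has probability $m(d)\le1/2$ and overhead at most $h(e^*)+c_X$. We show that the rest of $X$ is closed with probability at most $g_X$. Put $b=d_X$.

- If $b\le1-d$, closing requires $1-d-b<\sigma\le1-d$. This has probability at most $\frac98b\le g_X$.
- If $b>1-d\ge1/2$, the selection leaves demand $b'=b-(1-d)+z$. Closing requires $\sigma\le1-d$ or $\sigma>1-b'$. This has probability at most $\frac98(1-d+b')=\frac98(b+z)$. Lemma 4 gives $q_X\ge\frac98z$, so the probability is again at most $g_X$.

Step 1(b) therefore has expected overhead at most $m(d(e^*))h(e^*)+\Phi(X)$.

Add these bounds and the cost of the original edges, and apply (8). Apart from the terms for a large edge, the expected total price is at most

$$c(T)+0.6\big(c(T)-h(e^*)\big)+\sum_{\text{tasks }e\ne e^*}g(d(e))h(e)+m(d(e^*))h(e^*).$$

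This equals the stated bound.

It remains to remove the randomness. The pieces and selections do not depend on $\sigma$. Each test involving $\sigma$ compares a fixed rotation of its initial value with a fixed threshold, and there are $O(|N|)$ such thresholds. They and the wrap-around points divide $[0,8/9)$ into $O(|N|)$ intervals, in whose interiors the output is constant. We try the midpoint of each interval and keep the cheapest output. Its price is at most the expectation. ■

## 5 Fixed Destination MCARP

The complete procedure is Algorithm 2.

---

**Algorithm 2** *MCARP*

**Step 1:** Create the stubs, and compute a two-ended forest $F$ minimizing $\Psi$ by Lemma 2.

**Step 2:** Assign each large edge to one of its stubs that is a tip. Expand each component of $F$ into a tree, and partition it into clusters by Lemma 8.

**Step 3:** Join each cluster to its nearest depot by a shortest path, double all edges, and take an Euler tour from that depot. Output the corresponding routes in $G$.

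---

The algorithm is deterministic and runs in polynomial time. Each route returns to its own depot and serves demand at most 1. Each required edge is served by exactly one route, which traverses it.

Summed over the components, the bounds of Lemma 8 equal $\Psi(F)$. By Lemma 3, the routes cost at most

$$2\Psi(F)\le\tfrac{16}5Z^*.$$

We have proved the following result.

**Theorem 1** The undirected MCARP with unsplittable demands and unlimited fleets has a deterministic polynomial-time 16/5-approximation algorithm, with the capacity and the number of depots part of the input.

A demand on a vertex can be moved to a new pendant edge of cost 0 without changing the problem. This gives the vertex version.

**Corollary 1** The MCVRP on undirected graphs with unlimited fleets has a deterministic polynomial-time 16/5-approximation algorithm for arbitrary unsplittable demands, and in particular for unit demands.
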